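# Sparse semidefinite optimization at the accelerated rate without an eigendecomposition per iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, over $n\times n$ positive semidefinite matrices, of an $L$-smooth convex function that is the sum of an arbitrary linear term and a function of $m$ entries. Started within distance $R$ of a solution, the accelerated proximal gradient method reaches accuracy $\epsilon$ after about $k=\sqrt{LR^2/\epsilon}$ eigendecompositions. With classical matrix multiplication this costs $O(n^3k)$ operations, even if each decomposition is replaced by one warm-started Jacobi sweep.

We give a randomized algorithm that, given $L$ and $R$, reaches the same accuracy with $\tilde O(\sqrt n+k)$ gradient evaluations and $\tilde O(n^3+n(n+m)(\sqrt n+k))$ further operations in exact real arithmetic. For $m=O(n)$ this is $\tilde O(n^3+n^2k)$, or $\tilde O(n^{2.55}+n^2k)$ with fast matrix multiplication. The eigenvalue computations of the entire run amount to polylogarithmically many Jacobi sweeps. Nothing is assumed about the rank of the solution, eigenvalue gaps, or the positions of the $m$ entries. We apply the result to semidefinite programs with sparse constraints and to nuclear norm matrix completion.

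## 1 Introduction

Semidefinite relaxations of graph problems, matrix completion and the calibration of correlation matrices have a dense matrix variable, of which only a few entries enter the constraints or the loss. After penalizing the constraints, they take the form

$$\min_{X\succeq0}\ G(X),\qquad G(X)=\langle C,X\rangle+\tfrac{\mu}{2}\|X\|_F^2+\phi(X_\Omega).\tag{1}$$

Here $C$ is any symmetric matrix, $\mu\ge0$, $\Omega$ is a symmetric set of $m$ positions, and $\phi$ is accessed through its gradient. We assume that $G$ is convex with $L$-Lipschitz gradient on the space of all symmetric matrices.

Proximal algorithms for (1) spend most of their time diagonalizing a matrix at each iteration. Fawzi and Goulbourne [FG21] observed that consecutive matrices have nearly the same eigenvectors, and that Jacobi's method can exploit this. They bounded the resulting error in the proximal operator and found that about one sweep per iteration often suffices in practice. A sweep still costs $\Theta(n^3)$, however. We ask whether reusing eigenvectors can remove the cubic cost per iteration altogether.

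**Contributions** It can, when $m$ is much smaller than $n^2$. Let $\gamma\in(2,5/2]$ be such that matrix products with dimensions $n,n,\lceil\sqrt n\rceil$, in any order, cost $O(n^\gamma)$. Classical multiplication gives $\gamma=5/2$, and [LU18, Table 3] gives $\gamma=2.05$. Write $G_*=\inf_{X\succeq0}G(X)$.

**Theorem 1.** *Suppose we are given $L,R,\epsilon>0$, $\eta\in(0,1)$ and $X_{\rm in}\succeq0$. Assume that some $X^*\succeq0$ satisfies $\|X^*-X_{\rm in}\|_F\le R$ and $G(X^*)\le G_*+\epsilon$. Let $k=\sqrt{LR^2/\epsilon}$. There is a randomized algorithm for (1) that, with probability at least $1-\eta$:*

*(i) returns an explicit matrix $X\succ0$ with $G(X)\le G_*+2\epsilon$;*

*(ii) uses $\tilde O(\sqrt n+k)$ evaluations of $\nabla\phi$ and*
$$\tilde O\big(n^{\gamma+1/2}+n(n+m)(\sqrt n+k)\big)$$
*further operations in exact real arithmetic;*

*(iii) solves symmetric eigenvalue problems whose orders add up to $\tilde O(n)$.*

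The notation $\tilde O$ hides powers of
$$\mathcal L=\log\Big(n+\frac{LR^2+R\|\nabla G(X_{\rm in})\|_F}{\epsilon}+\frac{\|X_{\rm in}\|_F}{R}+\frac1\eta\Big).$$

For $m=O(n)$ and classical multiplication, this improves on the accelerated proximal gradient method [BT09] by a factor $\min(k,n)$, up to logarithms. If square matrices are multiplied with exponent $\omega>2$, that method costs $\tilde O(n^\omega k)$, and our bound is smaller once $k\gg n^{2.55-\omega}$.

The main idea is to add to the accelerated method a friction force given by the Hessian of $-\log\det$. This preserves the accelerated rate and keeps the iterates feasible. It also limits the length of their whole path, in the local metric of the barrier, to $\tilde O(\sqrt n)$. Along so short a path, an approximate eigenbasis needs corrections of total rank only $\tilde O(n)$.

The result is a complexity bound. Its logarithmic factors are large, and we neither analyze rounding errors nor report experiments. It covers the semidefinite cone and the nuclear norm, whereas the error bounds of [FG21] cover all convex spectral functions.

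**Related work** Partial eigendecompositions make proximal steps cheaper when solutions have low rank [RGN19, Gar26]. Chordal methods do so when the sparsity pattern, including that of $C$, has small treewidth [ZL21]. Theorem 1 needs neither property.

Conditional gradient and sketched multiplicative weights methods [YTF+21, CDST19] have very cheap iterations. Their guarantees depend on the trace of the solution and have a worse dependence on $\epsilon$, so they are aimed at lower accuracy.

Interior-point methods depend only logarithmically on $1/\epsilon$. For semidefinite programs with $m=O(n)$, the standard cost is $\tilde O(n^{\omega+1/2})$; see [JKL+20, HJS+22, SDP26] for recent advances. These methods need second-order information and solve a Newton system at each step. We claim no improvement over them at high accuracy. Solving their Newton systems iteratively multiplies the $\sqrt n$ outer steps by the number of inner steps, whereas in Theorem 1 the terms $\sqrt n$ and $k$ add.

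Several ingredients come from earlier work.

- The three-sequence form of acceleration is that of [AT06].
- Hessian-driven damping was studied in continuous time in [AABR02, AMR12].
- Shortening a step by averaging with the previous state follows [CHJ+22].
- Lazy metrics, corrected through a soft maximum potential, come from robust interior-point methods [CLS19, HJS+22]. Low-rank maintenance of a semidefinite slack appears in [JKL+20].
- The log-determinant analysis of BFGS updates is due to [BN89].

Our contribution is an accelerated first-order method whose path is short enough for lazy maintenance, together with an implementation that does not form its dense iterates.

**Organization** Section 2 fixes notation and standard tools. Section 3 describes the lazy eigendecomposition, and Section 4 the optimization method. Section 5 gives applications. The remaining proofs are in the supplementary material.

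## 2 Background

Assume $n\ge2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the Schatten $q$-norm. Arithmetic operations, square roots, comparisons and Gaussian samples have unit cost.

For positive definite matrices, $X\approx_\delta Y$ means $e^{-\delta}Y\preceq X\preceq e^\delta Y$. We use the divergence
$$\operatorname{div}(X,Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)-n .$$
It is nonnegative, convex in $X$, and invariant under simultaneous congruence. If $X\approx_\delta Y$ with $\delta\le1$, it is at most $n\delta^2$.

**Dense linear algebra** Put $\mathsf M(r)=(1+r/\sqrt n)\,n^\gamma$. By working with $\lceil\sqrt n\rceil$ columns at a time, a product with dimensions $n,n,r$ costs $O(\mathsf M(r))$. Block Gram–Schmidt on $r$ vectors has the same cost.

Let $\operatorname{off}$ denote the Frobenius norm of the off-diagonal part. For a symmetric $M$ of order $r\le n$, we can find an orthogonal $U$ with $\operatorname{off}(U^TMU)\le\epsilon'\|M\|$ in $r^{\gamma+1/2}\operatorname{polylog}(r/\epsilon')$ operations. For $\gamma=5/2$, the classical Jacobi method does this with $O(r^2\log(r/\epsilon'))$ rotations. For smaller $\gamma$, use diagonalization in matrix multiplication time [Sob25] and orthonormalize its output. Note that $r^{\gamma+1/2}\le\mathsf M(r)$.

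**Randomized tools** Products of a matrix $M$ with $O(\log(1/\eta'))$ Gaussian vectors give a number in $[\|M\|_F,\,1.1\|M\|_F]$ with probability $1-\eta'$ [AT11]. We call this number an *estimate* of $\|M\|_F$.

Let $H$ be symmetric with singular values $\sigma_1\ge\sigma_2\ge\cdots$. *Subspace iteration* with block size $r<n$ returns the range of $H^{2q+1}\Xi$, where $\Xi$ is an $n\times r$ Gaussian matrix and $q=\Theta(\log n)$. By the spectral and per-vector guarantees of [MM15, Theorem 1], with probability at least $0.99$ the orthogonal projector $\Pi$ onto this range satisfies
$$\|(I-\Pi)H\|\le\tfrac32\sigma_{r+1},\qquad \|\Pi H\|_F^2\ge\tfrac12\sum_{i\le r}\sigma_i^2.\tag{2}$$
Both inequalities remain true if the subspace is enlarged.

## 3 Lazy Jacobi-based eigendecompositions

### 3.1 The method

Fix $\delta\le1/100$, $\Gamma\ge2$ and an integer $t\ge1$, and set $h=\delta^2/(10^6t\Gamma)$. In our application $1/\delta$, $\Gamma$ and $t$ are all $\tilde O(1)$.

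Call a matrix *graded* if its eigenvalues belong to the grid $\{e^{jh}:j\in\mathbb Z,\ |jh|\le\Gamma\}$. The grid has $c\le3\Gamma/h=\tilde O(1)$ points. A graded matrix $\tilde X=\sum_a\lambda_aP_a$ is stored through its spectral projectors $P_a$, some of which may be zero.

Since there are few distinct eigenvalues, every small subspace lies in a small invariant subspace. A low-rank correction can therefore be diagonalized by one small block Jacobi step.

---

**Algorithm 1:** Refreshing a graded approximation $\tilde X$ of $X$

Let $W=\tilde X^{1/2}$, $x=W^{-1}XW^{-1}$, $H=x-I$ and $\mathcal U=\{0\}$. Throughout, $Q$ is an orthonormal basis of $\mathcal U$ and $\Pi=QQ^T$.

1. For $r=1,2,4,\dots$: if $r\ge n$, set $\mathcal U=\mathbb R^n$ and leave the loop. Otherwise add to $\mathcal U$ the results of $t$ independent subspace iterations on $H$ with block size $r$, and leave the loop if $\|\Pi H\|_F^2\le r\delta^2/2000$.
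2. Form the block BFGS update $\hat X=W\big(I-\Pi+xQ(Q^TxQ)^{-1}Q^Tx\big)W$.
3. Let $\mathcal V=\sum_aP_a(\mathcal U+x\,\mathcal U)$. Find an orthonormal basis $(u_i)$ of $\mathcal V$ in which $\hat X|_{\mathcal V}$ has $\operatorname{off}\le h^2e^{-\Gamma}/(2n)$.
4. Return the matrix $\tilde X'$ that agrees with $\tilde X$ on $\mathcal V^\perp$ and has eigenvectors $u_i$ on $\mathcal V$. The eigenvalue of $u_i$ is the grid point nearest to $u_i^TXu_i$ on the logarithmic scale.

---

**Lemma 1.** *Suppose that $X\approx_\delta\tilde X$ and that the spectrum of $X$ lies in $[e^{1-\Gamma},e^{\Gamma-1}]$. Let $r$ be the last block size. Except with probability $O(100^{-t}\log n)$:*

*(i) $X\approx_{\delta/2}\tilde X'$;*

*(ii) $\operatorname{div}(X,\tilde X')\le\operatorname{div}(X,\tilde X)+\delta^2-r\delta^2/20000$;*

*(iii) $\dim\mathcal V=\tilde O(r)$, and each projector changes by a matrix of rank $\tilde O(r)$, known in factored form. The cost is $\tilde O(\mathsf M(r))$, provided $X$ can be multiplied by $q$ vectors in $\tilde O(\mathsf M(q))$ operations for every $q$.*

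### 3.2 Working in a lazy eigenbasis

Writing a sparse gradient in the eigenbasis of $\tilde X$ would cost a dense matrix product. We avoid this as follows. An *implicit representation* of a matrix $M$ consists, for every pair of grid indices $a,b$, of a matrix $N_{ab}$ supported on $\Omega$ and the dense matrix $D_{ab}=P_a(M-N_{ab})P_b$. Thus
$$M=\sum_{a,b}\big(D_{ab}+P_aN_{ab}P_b\big).\tag{3}$$
A *multiplier* is a map $M\mapsto\sum_{a,b}\psi(\lambda_a,\lambda_b)P_aMP_b$.

**Lemma 2.** *Implicit representations support the following operations.*

*(i) In $\tilde O(n(n+m))$ operations: taking linear combinations, applying a multiplier, adding a matrix supported on $\Omega$, multiplying by a vector, and reading all entries in $\Omega$.*

*(ii) In $\tilde O(\mathsf M(r))$ operations: multiplying by $r$ vectors, adding a factored matrix of rank $r$, and passing to new projectors that differ from the old ones by factored matrices of rank $r$.*

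## 4 An accelerated method with a short path

**Parameters** Rescale the variable so that $R=\sqrt n$; this leaves $LR^2$ unchanged. Let $p$ be the least even integer with $p\ge\log_2n$, and set
$$\rho=\tfrac1{20},\qquad \delta=\frac{\rho}{1000p},\qquad \alpha=\frac\delta8 .$$
With $X_0=X_{\rm in}+I$, define
$$B=2\sqrt n\,\|\nabla G(X_0)\|_F+\epsilon,\quad \Lambda=2\log\frac{12B}{\epsilon},\quad \bar A=\frac{6n\Lambda}{\epsilon},\quad \theta=\min\Big\{\frac1{100},\frac1{\sqrt{2L\bar A}}\Big\}.$$

**The iteration** The state consists of a weight $A$, an iterate $X$, a momentum point $Z$, and a matrix $S$ that stays close to $X^{-1}$. We also keep lazy copies $\tilde X$ and $\tilde S$, from which we define
$$W=\tilde X^{1/2},\qquad J=W\tilde SW-I,\qquad \Phi=W^{-1}J^{p-1}W^{-1}=\tilde X^{-1}(\tilde X\tilde S-I)^{p-1}.$$
Let $\mathcal T$ be the multiplier with $\psi(\lambda_a,\lambda_b)=\lambda_a\lambda_b/(\lambda_a\lambda_b+\theta)$.

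---

**Algorithm 2:** Accelerated method with barrier friction

Start from $A=n/B$, $X=Z=X_0$ and $S=X_0^{-1}$, with graded copies $\tilde X\approx_{\delta/2}X$ and $\tilde S\approx_{\delta/2}S$. While $A<\bar A$:

1. *Gradient.* Set $A^+=A/(1-\theta)$, $a=\theta A^+$, $Y=(1-\theta)X+\theta Z$, $g=\nabla G(Y)$ and $V=\theta(Z-X-ag)$.
2. *Centering.* Compute estimates $d$ of $\|W^{-1}\mathcal T(V)W^{-1}\|_F$ and $\nu$ of $\|J^{p-1}\|_F$. Set $F=-d\,\Phi/(4\nu)$, or $F=0$ if $\nu=0$.
3. *Trial step.* Set $\Delta X=\mathcal T(V+\theta F)$ and $\Delta S=F-\tilde X^{-1}\Delta X\tilde X^{-1}$. Let
$$X^+=X+\Delta X,\qquad S^+=S+\Delta S,\qquad Z^+=Z-ag+\Delta S.$$
4. *Shortening.* Set $\tau=\min\{1,\alpha/d\}$, with $\tau=1$ if $d=0$. Define the next state by
$$(A',A'X',Z',S')=(1-\tau)(A,AX,Z,S)+\tau(A^+,A^+X^+,Z^+,S^+).$$
Call $w=\tau d\le\alpha$ the *length* of the step.
5. *Refresh.* If the lengths since the last refresh add up to at least $\alpha$, apply Algorithm 1 to $(X',\tilde X)$ and to $(S',\tilde S)$.

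---

Step 3 solves the linear equations
$$\Delta X-\theta\,\Delta S=V,\qquad \tilde X^{-1}\Delta X\tilde X^{-1}+\Delta S=F.\tag{4}$$
If the second equation were replaced by $S^+=(X^+)^{-1}$, we would get $X^+=\operatorname{prox}_{-\theta\log\det}(X-\theta S+V)$. Step 3 is thus a linearized proximal step in an old eigenbasis, and $F$ keeps the linearization errors from accumulating. The momentum receives the *increment* of $S$, which is why the barrier acts as friction.

**Theorem 2.** *Make the assumptions of Theorem 1. As long as the estimates in step 2 are correct and each iteration starts with $X\approx_\delta\tilde X$ and $S\approx_\delta\tilde S$, the following hold.*

*(i) $X$ and $S$ are positive definite, and the eigenvalues of $XS$ lie in $[1-\rho,1+\rho]$.*

*(ii) A step of length $w$ satisfies $\|X'^{-1/2}(X'-X)X'^{-1/2}\|_F\le1.5w$, and hence $X'\approx_{2w}X$. The same holds for $S$.*

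*(iii) The lengths add up to at most $9\Lambda\sqrt n$.*

*(iv) There are at most $\Lambda/\theta+9\Lambda\sqrt n/\alpha$ iterations, and at termination $G(X)\le G_*+2\epsilon$.*

*(v) The spectra of $X$ and $S$ lie in $[e^{1-\Gamma},e^{\Gamma-1}]$, where $\Gamma$ is a sufficiently large absolute constant times $\mathcal L$.*

Theorem 2 does not use the sparse form of $G$, and it does not depend on how the lazy copies are obtained. Their required accuracy is only of order $1/\log n$, whatever the value of $\epsilon$. By comparison, the convergence guarantees in [FG21] use tolerances that tend to zero.

## 5 Applications

### 5.1 Semidefinite programming

Consider $p^*=\min\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\}$. The constraint matrices have $m$ nonzero entries in total, and $C$ may be dense.

**Corollary 1.** *Suppose that there are primal and dual solutions with zero duality gap. Suppose also that we know bounds $\|X^*\|_F\le R$, $\|y^*\|_2\le R_y$ and $\|\mathcal A\|_{F\to2}\le K$. With probability $1-\eta$, we can find $X\succ0$ with*
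$$|\langle C,X\rangle-p^*|\le4\epsilon,\qquad\|\mathcal A(X)-b\|_2\le4\epsilon/R_y$$
*in $\tilde O\big(n^{\gamma+1/2}+n(n+m)(\sqrt n+KRR_y/\epsilon)\big)$ operations.*

*Proof.* Let $v=R_y\|\mathcal A(X)-b\|_2/\epsilon$ and $G(X)=\langle C,X\rangle+\epsilon v^2/2$, so that $L=K^2R_y^2/\epsilon$. Duality gives $\langle C,X\rangle\ge p^*-\epsilon v$ for all $X\succeq0$. Hence $p^*-\epsilon/2\le G_*\le p^*=G(X^*)$.

Theorem 1 with $X_{\rm in}=0$ returns $X$ with $G(X)\le p^*+2\epsilon$. This forces $v^2/2-v\le2$, so $v<4$, and both claims follow. Each gradient costs $O(m)$. ∎

The primal-dual method of [CP11] obtains this guarantee with $O(KRR_y/\epsilon)$ eigendecompositions.

### 5.2 Nuclear norm minimization

**Corollary 2.** *Let $\phi$ be convex and $L$-smooth. Suppose that $\phi(M_\Omega)+\lambda\|M\|_*$, with $M\in\mathbb R^{n_1\times n_2}$, $|\Omega|=m$ and $\lambda\ge0$, has a minimizer of Frobenius norm at most a known $R$. With probability $1-\eta$, a $2\epsilon$-minimizer can be found within the bounds of Theorem 1(ii), where $n=n_1+n_2$.*

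*Proof.* The norm $\|M\|_*$ is the minimum of $\frac12\operatorname{tr}X$ over $X\succeq0$ with upper right block $M$. If $M=U\Sigma V^T$, the minimum is attained with diagonal blocks $U\Sigma U^T$ and $V\Sigma V^T$, and then $\|X\|_F=2\|M\|_F$. Apply Theorem 1 with $C=\lambda I/2$, $X_{\rm in}=0$ and radius $2R$. ∎

# Supplementary material

## A Proofs for Section 3

### A.1 Proof of Lemma 1

**The BFGS step.** Outside the stated failure probability, (2) holds at every block size $r<n$ that is tried. If the loop ends through its test, then $\frac r2\sigma_{r+1}^2\le r\delta^2/2000$, and so
$$\|(I-\Pi)H\|\le\delta/20.$$
This inequality is trivial if $\Pi=I$.

Write matrices in blocks with respect to $\mathcal U\oplus\mathcal U^\perp$, and let $\Sigma=x_{22}-x_{21}x_{11}^{-1}x_{12}$. With $K=\left[\begin{smallmatrix}I&0\\x_{21}x_{11}^{-1}&I\end{smallmatrix}\right]$ we have
$$x=K\operatorname{diag}(x_{11},\Sigma)K^T,\qquad W^{-1}\hat XW^{-1}=K\operatorname{diag}(x_{11},I)K^T.$$
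Since $\|\Sigma-I\|\le\delta/20+2(\delta/20)^2$, it follows that $X\approx_{\delta/8}\hat X$. The same factorizations give
$$\operatorname{div}(X,\tilde X)-\operatorname{div}(X,\hat X)=\operatorname{tr}H_{11}-\log\det(I+H_{11})+\operatorname{tr}(H_{21}x_{11}^{-1}H_{12})\ge\tfrac13\|\Pi H\|_F^2.$$
Here we used $\|H\|\le\frac12$ and the inequality $z-\log(1+z)\ge z^2/3$ for $|z|\le\frac12$.

If $r>1$, the test failed at block size $r/2$, and $\mathcal U$ has only grown since then. The divergence therefore drops by at least $r\delta^2/12000$.

**Diagonalization.** We have $\dim\mathcal U\le2rt$, so $\dim\mathcal V\le4rtc$. The space $\mathcal V$ is invariant under every $P_a$ and contains the range of $\hat X-\tilde X$. It is thus invariant under $\hat X$, and $\hat X=\tilde X$ on $\mathcal V^\perp$.

Let $\check X$ be obtained from $\hat X$ by deleting the off-diagonal entries left in step 3. Since $\hat X\succeq e^{-\Gamma}I$, we have $\check X\approx_{h^2/n}\hat X$. Consequently
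$$X\approx_{\delta/7}\check X,\qquad\operatorname{div}(X,\check X)\le\operatorname{div}(X,\hat X)+4h^2.$$

**Rounding.** The number $u_i^TXu_i$ is within a factor $e^{\delta/7}$ of the corresponding eigenvalue of $\check X$. Hence $\tilde X'\approx_{\delta/7+h}\check X$, which gives (i).

As a function of the eigenvalues $\ell_i$ assigned to the $u_i$, the divergence equals a constant plus $\sum_i(u_i^TXu_i/\ell_i+\log\ell_i)$. Each term is minimized at $\ell_i=u_i^TXu_i$, and at the nearest grid point it exceeds this minimum by at most $h^2/4$. Therefore
$$\operatorname{div}(X,\tilde X')-\operatorname{div}(X,\hat X)\le rtch^2+4h^2\le15rt\Gamma h=1.5\cdot10^{-5}\,r\delta^2.$$
Together with the BFGS step, this proves (ii) both for $r=1$ and for $r>1$.

**Cost.** The new projector $P_a'$ is $P_a$, minus the projector onto $P_a\mathcal V$, plus the sum of $u_iu_i^T$ over the vectors assigned to $\lambda_a$. The algorithm performs $\tilde O(1)$ products and orthonormalizations with $\tilde O(r)$ columns, and one diagonalization of order $\dim\mathcal V$. This proves (iii). ∎

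### A.2 Proof of Lemma 2

There are $c^2=\tilde O(1)$ pairs $(a,b)$. Linear combinations and multipliers act on each pair $(D_{ab},N_{ab})$ separately. To add a matrix supported on $\Omega$, add it to every $N_{ab}$. Products with vectors are evaluated from (3), from right to left.

To read the entries in $\Omega$, compute $N_{ab}P_b$ in $O(n(n+m))$ operations. Each required entry of $P_aN_{ab}P_b$ is then one inner product.

To add a factored matrix $K$, add $P_aKP_b$ to $D_{ab}$. Finally, if $P_a'=P_a+K_a$, keep $N_{ab}$ and set
$$D_{ab}'=D_{ab}+K_a(M-N_{ab})P_b'+P_a(M-N_{ab})K_b.$$
The last two terms are computed from the factors of $K_a$ and $K_b$, using the old representation of $M$. ∎

## B Proof of Theorem 2

### B.1 Scaled variables

Fix an iteration and write
$$x=W^{-1}XW^{-1},\quad s=WSW,\quad \Delta x=W^{-1}\Delta XW^{-1},\quad \Delta s=W\Delta SW,\quad f=WFW.$$
Then $\|f\|_F\le d/4$, and (4) gives $\Delta x+\Delta s=f$.

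Let $u=W^{-1}\mathcal T(V)W^{-1}$, and let $\mathcal K$ be the multiplier with $\psi=\theta/(\lambda_a\lambda_b+\theta)\in(0,1)$. Step 3 reads
$$\Delta x=u+\mathcal Kf,\qquad\Delta s=-u+(f-\mathcal Kf).$$
Since $d/1.1\le\|u\|_F\le d$, both $\|\Delta x\|_F$ and $\|\Delta s\|_F$ lie in $[0.65d,\,1.25d]$. Hence
$$\langle\Delta x,\Delta s\rangle=\tfrac12\big(\|f\|_F^2-\|\Delta x\|_F^2-\|\Delta s\|_F^2\big)\le-0.39\,d^2.\tag{5}$$

The increments actually applied to $x$ and $s$ are $\xi=\tau'\Delta x$ and $\zeta=\tau\Delta s$, where $\tau'=\tau A^+/A'\in[\tau,\tau/(1-\theta)]$. Thus
$$\|\xi\|_F,\ \|\zeta\|_F\le1.3w,\qquad\|\xi+\zeta-\tau f\|_F\le1.3\,\theta w.\tag{6}$$

### B.2 Proof of (i) and (ii)

We show by induction that $X\succ0$ and
$$\Psi:=\operatorname{tr}\big[(XS-I)^p\big]\le\rho^p.$$
This implies (i), because $XS$ has real eigenvalues and $p$ is even. Initially $\Psi=0$.

Assume the claim at the start of an iteration. Then $(1-\rho)x^{-1}\preceq s\preceq(1+\rho)x^{-1}$, so
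$$\|x-I\|\le1.01\delta,\qquad\|s-I\|\le\rho+2\delta.$$
By (6), both $x+\xi$ and $s+\zeta$ are at least $0.9I$. This gives $X'\succ0$ and (ii).

Let $M=xs-I$, which is similar to $XS-I$. The step changes $M$ by
$$\Delta=\xi+\zeta+\xi(s-I)+(x-I)\zeta+\xi\zeta.$$
By (6),
$$\|\Delta-\tau f\|_F\le1.3w\,(\theta+\rho+4\delta+1.3\alpha)\le w/10,\qquad\|\Delta\|_F\le w.\tag{7}$$
Since $s\approx_\delta I+J$, we have $\|M-J\|\le\|x-I\|\|s\|+\|s-I-J\|\le3\delta$. The matrices $M_z=M+z\Delta$, for $z\in[0,1]$, therefore satisfy $\|M_z-J\|\le4\delta$.

*Case 1: $\|J\|<\rho/4$.* Then $\|M_1\|\le\rho/2$, and $\Psi'\le n(\rho/2)^p\le\rho^p$.

*Case 2: $\|J\|\ge\rho/4$.* Let $q=2(p-1)$. Then $\|J\|_q^{p-1}=\|J^{p-1}\|_F$, and $\|M_z-J\|_q\le4\delta n^{1/q}\le8\delta$. Expand $(J+(M_z-J))^{p-1}$ and apply Hölder's inequality for Schatten norms to each product. This gives
$$\|M_z^{p-1}-J^{p-1}\|_F\le\Big[\big(1+32\delta/\rho\big)^{p-1}-1\Big]\|J^{p-1}\|_F\le0.04\,\|J^{p-1}\|_F.$$
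By the definition of $F$, we have $\operatorname{tr}(J^{p-1}\tau f)\le-(w/4.4)\|J^{p-1}\|_F$. Together with (7),
$$\operatorname{tr}(M_z^{p-1}\Delta)\le\Big(-\frac1{4.4}+0.1+0.04\Big)\,w\,\|J^{p-1}\|_F\le0.$$
Hence $\Psi'-\Psi=p\int_0^1\operatorname{tr}(M_z^{p-1}\Delta)\,dz\le0$. This completes the induction.

### B.3 Proof of (iii) and (iv)

Define the energy
$$E=A\,(G(X)-G_*)+\tfrac12\|Z-X^*\|_F^2+\langle S,X^*\rangle.$$
By (i), all three terms are nonnegative at every iterate.

**Initial energy.** We have $\|X_0-X^*\|_F\le2\sqrt n$, so convexity gives $G(X_0)-G_*\le B$. Also
$$\langle X_0^{-1},X^*\rangle\le\langle X_0^{-1},X_{\rm in}\rangle+\sqrt n\,\|X_0^{-1}\|_F\le2n.$$
Since $\Lambda>4$, it follows that $E_0\le5n\le2n\Lambda$.

**The trial step.** The first equation of (4) says that $X^+=(1-\theta)X+\theta Z^+$. Therefore $X^+-Y=\theta(Z^+-Z)$. By smoothness and convexity,
$$G(X^+)\le(1-\theta)G(X)+\theta G(X^*)+\theta\langle g,Z^+-X^*\rangle+\tfrac{L\theta^2}2\|Z^+-Z\|_F^2.$$
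Multiply by $A^+$, and use $L\theta^2A^+\le2L\theta^2\bar A\le1$:
$$A^+(G(X^+)-G_*)\le A(G(X)-G_*)+a\epsilon+\langle ag,Z^+-X^*\rangle+\tfrac12\|Z^+-Z\|_F^2.$$
Now substitute $ag=Z-Z^++\Delta S$ and apply the identity
$$2\langle Z-Z^+,Z^+-X^*\rangle=\|Z-X^*\|_F^2-\|Z^+-X^*\|_F^2-\|Z^+-Z\|_F^2.$$
The energy of the trial state then satisfies $E^+\le E+a\epsilon+\langle\Delta S,Z^+\rangle$. This does not require the trial state to be feasible.

Since $Z^+=X+\Delta X/\theta$, inequality (5) yields
$$\langle\Delta S,Z^+\rangle=\langle\Delta s,x\rangle+\frac{\langle\Delta s,\Delta x\rangle}{\theta}\le1.3\,d\sqrt n-\frac{0.39\,d^2}{\theta}\le4\theta n-\frac{d^2}{4\theta}.$$

**Shortening.** Convexity of $G$ and of the squared norm gives $E'\le(1-\tau)E+\tau E^+$. As $A'-A=\tau a$, we obtain
$$E'\le E+\epsilon(A'-A)+4\tau\theta n-\frac{\tau d^2}{4\theta}.\tag{8}$$

**Summation.** By concavity of the logarithm, $\log(A'/A)\ge\tau\log(A^+/A)\ge\tau\theta$. The weight starts at $n/B$ and never exceeds $2\bar A$. Thus
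$$\theta\sum\tau\le\log(12\Lambda B/\epsilon)=\tfrac12\Lambda+\log\Lambda\le\Lambda.$$
Summing (8) up to any iteration gives
$$E+\frac1{4\theta}\sum\tau d^2\le6n\Lambda+\epsilon A\le18n\Lambda.\tag{9}$$
By the Cauchy–Schwarz inequality,
$$\sum w\le\Big(\sum\tau\Big)^{1/2}\Big(\sum\tau d^2\Big)^{1/2}\le\sqrt{\frac\Lambda\theta\cdot72\,\theta n\Lambda}\le9\Lambda\sqrt n.$$
The step size $\theta$ cancels, and (iii) follows.

At most $\Lambda/\theta$ iterations have $\tau=1$, and every other iteration has length $\alpha$. This gives the iteration bound. At termination $A\ge\bar A$, so (9) gives $G(X)-G_*\le6n\Lambda/\bar A+\epsilon=2\epsilon$. This proves (iv).

### B.4 Proof of (v)

By (9), $\|Z\|_F\le\bar z:=\|X^*\|_F+6\sqrt{n\Lambda}$ throughout. Step 4 gives
$$A'X'=AX+a\big(Z'-(1-\tau)Z\big),$$
where $A\le A'$ and $a\le A'$. So $\|X\|_F$ grows by at most $2\bar z$ per iteration. By (iv), the matrices $X$, $Y$ and $Z$ have norm $e^{O(\mathcal L)}$.

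Next, $S'-S=Z'-Z+\tau ag$, where $\sum\tau a\le2\bar A$ and $\|g\|_F\le\|\nabla G(X_0)\|_F+L\|Y-X_0\|_F$. Hence $\|S\|_F=e^{O(\mathcal L)}$ as well. The lower bounds on both spectra follow from (i). None of these estimates involves $\Gamma$ or $h$. ∎

## C Proof of Theorem 1

Run Algorithm 2 with $\Gamma$ as in Theorem 2(v). Use fresh randomness in every call. Take $t$, and the number of Gaussian vectors in each estimate, to be a large constant times $\mathcal L$.

**Correctness.** Suppose that no randomized call has failed so far. After a refresh, both lazy copies have accuracy $\delta/2$ by Lemma 1(i). The lengths accumulated up to the next refresh total less than $2\alpha$. By Theorem 2(ii), the copies retain accuracy $\delta/2+4\alpha=\delta$.

By induction, the hypotheses of Theorem 2 and Lemma 1 hold until the first failure. Theorem 2(iv) bounds the number of calls up to that point, so a union bound shows that with probability $1-\eta$ no failure occurs. In that case the algorithm stops after $\tilde O(\sqrt n+k)$ iterations, with $X\succ0$ and $G(X)\le G_*+2\epsilon$.

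**Total rank of the refreshes.** By Theorem 2(iii), there are at most $9\Lambda\sqrt n/\alpha=\tilde O(\sqrt n)$ refreshes. By convexity of the divergence and Theorem 2(ii), a step of length $w$ satisfies
$$\begin{aligned}\operatorname{div}(X',\tilde X)-\operatorname{div}(X,\tilde X)&\le\langle\tilde X^{-1}-X'^{-1},X'-X\rangle\\&\le\|X'^{1/2}\tilde X^{-1}X'^{1/2}-I\|_F\cdot1.5w\ \le\ 3\delta\sqrt n\,w.\end{aligned}$$
The divergence starts at no more than $n\delta^2$ and is never negative. All the steps together increase it by at most $27\delta\Lambda n$. Lemma 1(ii) therefore shows that the last block sizes $r_j$ of the refreshes satisfy
$$\sum_jr_j=O(n\Lambda/\delta)=\tilde O(n).$$
The same argument applies to $S$. The only other eigenvalue problem is the initial diagonalization of $X_0$, so Lemma 1(iii) gives part (iii) of the theorem. With the classical Jacobi method, all these problems together take $\tilde O(n^2)$ rotations, as many as $\tilde O(1)$ sweeps.

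**Cost of the iterations.** Keep $X,Z,S,C$ and $\Phi$ in implicit representation with respect to the projectors of $\tilde X$. Keep $W$, $W^{-1}$ and $\tilde S$ explicitly.

The gradient $\nabla G(Y)$ is $C+\mu Y$ plus a matrix supported on $\Omega$ that depends only on $Y_\Omega$. Steps 1–4 thus consist of one evaluation of $\nabla\phi$, $\tilde O(1)$ operations from Lemma 2(i), and $\tilde O(1)$ products of explicit matrices with vectors. Apart from $\nabla\phi$, an iteration costs $\tilde O(n(n+m))$.

**Cost of the refreshes.** A refresh with last block size $r$ changes the projectors by factored matrices of rank $\tilde O(r)$. The same is then true of $\tilde X$, $\tilde X^{-1}$ and $\tilde S$. Telescoping the product $\Phi=\tilde X^{-1}(\tilde X\tilde S-I)^{p-1}$ expresses its change in factored form with rank $\tilde O(pr)=\tilde O(r)$.

By Lemmas 1(iii) and 2(ii), the refresh and all resulting updates cost $\tilde O(\mathsf M(r))$. Their total cost is
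$$\tilde O\Big(n^\gamma\sum_j\big(1+r_j/\sqrt n\big)\Big)=\tilde O(n^{\gamma+1/2}).$$

Finally, the initialization takes one inversion, one diagonalization and $\tilde O(1)$ dense products. Forming the output from (3) takes $\tilde O(1)$ dense products. Both cost $\tilde O(n^{\gamma+1/2})$, which proves parts (i) and (ii). ∎
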